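# Quantum channels with small guessing advantage and nearly maximal deficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jenčová's randomization criterion expresses the deficiency of quantum channels by differences of guessing probabilities, taken relative to the guessing probability of the input ensemble. We show that dropping this normalization costs a factor of exact order $d^2$, where $d$ is the output dimension of the simulated channel. For integers $m\ge2$ and $d\ge 2m$, we construct a channel $\Phi$ on $\mathbb C^d$ and a channel $\Psi$ with deficiency at least $2-10/m$, such that $\Phi$ outperforms $\Psi$ by at most $80m^4/d^2$ on every ensemble with every finite dimensional ancilla. A dimension-independent approximate criterion therefore needs ensembles of order $d^2$ states. An analogous example is given for statistical experiments. For each fixed input dimension $n\ge13$, we also find channels whose guessing probabilities agree to any prescribed precision while both deficiencies are at least $2-24/n$. The order $1/n$ is optimal. All channels are finite dimensional, but we do not bound the output dimension of $\Psi$, or of either channel in the last example.

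## 1 Introduction

In the comparison theory of Blackwell [1] and Le Cam [2], an experiment that performs almost as well as another in all bounded decision problems can also simulate it approximately. Quantum versions of the exact statement were found by Shmaya [3], Chefles [4] and Buscemi [5]. In particular, a channel $\Phi$ is a post-processing of $\Psi$ precisely when it never gives a larger guessing probability, for ensembles on the input and an ancilla. Matsumoto [6] proved an approximate statement in terms of quantum decision problems.

Jenčová [7] obtained an approximate statement in terms of guessing probabilities, later generalized in [8]. The deficiency $\delta(\Phi,\Psi)\in[0,2]$, which is the diamond distance from $\Phi$ to the post-processings of $\Psi$, is twice the largest *relative* advantage of $\Phi$ over $\Psi$. Here the difference of the two guessing probabilities is divided by the guessing probability of the input ensemble. If $\Phi$ has output dimension $d$, ensembles of $d^2$ states suffice.

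For these ensembles the denominator can be of order $d^{-2}$. The theorem thus leaves open whether a large deficiency has to show up as a noticeable advantage in some guessing game. One might hope that a larger ancilla or a better ensemble would amplify the advantage, or would allow much smaller ensembles.

An unnormalized criterion for classical channels, with a dimension-dependent factor, is given by Buscemi [9, Appendix A], and the contrast with the normalized one is pointed out in [7]. Restrictions on the ancilla were recently studied by Churilov [10]. He shows that among depolarizing pairs, the largest deficiency invisible to an ancilla of dimension $r<d$ is $2(d-r)/(d(d^2-1))$. We know of no earlier example in which the advantage tends to zero over all ensembles and all ancillas while the deficiency does not.

We show that no such amplification exists. The advantage can be $O(d^{-2})$ with deficiency arbitrarily close to 2, which matches the bound following from [7]. We deduce the exact order of the loss caused by discarding ensembles with small guessing probability, and find that the number $d^2$ of states cannot be replaced by $o(d^2)$. We then treat statistical experiments. Finally, we show that for a fixed input dimension $n\ge13$, an arbitrarily small advantage in both directions does not force a small deficiency. This cannot happen for classical channels.

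In the examples, $\Psi$ appends a large maximally mixed system and applies one of $m$ fixed generic unitaries, chosen at random. In the limit, its output algebra is a free product. A map into such an algebra can become completely positive after a small correction with values *outside* the algebra, although no small correction inside the algebra will do. This phenomenon goes back to Haagerup [11]. Our main observation is that an outside correction is enough to simulate each measurement separately, with a small error in every outcome, and that this persists in finite dimensions uniformly in the ancilla. The example with fixed input was also suggested by Jung's theorem [12] on inequivalent matrix models of nonamenable algebras.

## 2 Notations and preliminaries

All Hilbert spaces are finite dimensional, except those built from the auxiliary space $\mathcal F$ of Section 2.2. We write $\mathbb M_n=B(\mathbb C^n)$, with matrix units $E_{ab}$. The normalized trace is $\operatorname{tr}$, and
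$$\|A\|_2=(\operatorname{tr}A^*A)^{1/2},\qquad A^\circ=A-\operatorname{tr}(A)I .$$
The set of channels from $B(\mathcal H)$ to $B(\mathcal K)$ is $\mathcal C(\mathcal H,\mathcal K)$, and $\Phi^*$ is the adjoint of $\Phi$ with respect to $\operatorname{Tr}$. The norm $\|\phi\|_{cb}$ is the supremum of the norms of $\phi\otimes id$, taken with respect to operator norms. For a map $\Phi$ on $\mathbb M_n$ we put
$$J(\Phi)=(id\otimes\Phi)(\omega),\qquad \omega=\frac1n\sum_{a,b}E_{ab}\otimes E_{ab}.$$

### 2.1 Deficiency and guessing probabilities

For $\Phi\in\mathcal C(\mathcal H,\mathcal K)$ and $\Psi\in\mathcal C(\mathcal H,\mathcal K')$, let
$$\delta(\Phi,\Psi)=\min_{\alpha\in\mathcal C(\mathcal K',\mathcal K)}\|\Phi-\alpha\circ\Psi\|_\diamond .$$
The guessing probability $P_{succ}(\mathcal E)$ of an ensemble $\mathcal E=\{\lambda_i,\sigma_i\}_{i=1}^k$ is the maximum of $\sum_i\lambda_i\operatorname{Tr}[\sigma_iM_i]$ over POVMs $\{M_i\}$. It is at least $1/k$. For $\mathcal E$ on $\mathcal H\otimes\mathcal R$, we abbreviate $P(\Phi,\mathcal E)=P_{succ}((\Phi\otimes id)(\mathcal E))$.

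By [7, Theorem 1], $\delta(\Phi,\Psi)\le\epsilon$ if and only if
$$P(\Phi,\mathcal E)\le P(\Psi,\mathcal E)+\frac\epsilon2P_{succ}(\mathcal E)\tag{1}$$
for all $\mathcal R$ and $\mathcal E$. It suffices to take $\mathcal R=\mathcal K$ and $d^2$ equiprobable states, where $d=\dim\mathcal K$. Define the *advantage*
$$\operatorname{adv}(\Phi,\Psi)=\sup_{\mathcal R,\mathcal E}\,[P(\Phi,\mathcal E)-P(\Psi,\mathcal E)],$$
with no bound on the ancilla dimension or the number of states. The criterion gives
$$2\operatorname{adv}(\Phi,\Psi)\le\delta(\Phi,\Psi)\le2d^2\operatorname{adv}(\Phi,\Psi).\tag{2}$$

### 2.2 Free copies of a matrix algebra

We recall the free product construction [13]. Fix $n,m\ge2$. Let $\mathcal P$ be the unital algebraic free product of $m$ copies of $\mathbb M_n$, with embeddings $\iota_1,\dots,\iota_m$. A *reduced word* is a product $\iota_{j_1}(X_1)\cdots\iota_{j_l}(X_l)$ with $l\ge1$, all $X_a$ traceless and $j_a\ne j_{a+1}$. There is a faithful tracial state $\tau$ on $\mathcal P$ that vanishes on reduced words.

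Let $\mathcal F$ be the completion of $\mathcal P$ for the inner product $\tau(x^*y)$. We regard $\mathcal P$ as acting on $\mathcal F$ by left multiplication and denote its norm closure by $\mathcal A$. Norms and inequalities in $\mathcal P\otimes B(\mathcal R)$ refer to this action.

Let $e_0$ be the projection onto $\mathbb C1$, and let $e_j$ be the projection onto the closed span of the reduced words with $j_1=j$. These projections sum to $1$. For $X\in\mathbb M_n$, put
$$S(X)=\sum_{j=1}^m\iota_j(X),\qquad D(X)=\sum_{j=1}^me_j\iota_j(X)e_j,\qquad \ell(X)=\sum_{j=1}^m\iota_j(X^\circ)(1-e_j).$$
Put also $Z=\sum_{j=1}^m(1-e_j)=(m-1)1+e_0$. The map $D$ is completely positive, with $D(I)=1-e_0$. The $j$-th summand of $\ell(X)$ prepends a letter from the $j$-th copy, so its range lies in $e_j\mathcal F$. Decomposing $\iota_j(X)$ with respect to $e_j$, we obtain
$$S(X)=\operatorname{tr}(X)Z+D(X)+\ell(X)+\ell(X^*)^*,\tag{3}$$
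$$\ell(X)^*\ell(Y)=\operatorname{tr}[(X^\circ)^*Y^\circ]\,Z.\tag{4}$$

The next lemma is a case of the operator valued form of Voiculescu's inequality, see [14].

**Lemma 1.** *Let $G\in\mathbb M_n\otimes B(\mathcal K)$ be positive, with $(\operatorname{tr}\otimes id)(G)\le aI$. Then*
$$\|(S\otimes id)(G)\|\le\big(\|G\|^{1/2}+(ma)^{1/2}\big)^2 .$$

*Proof.* The first two terms of (3) contribute at most $ma$ and $\|G\|$. The remaining ones are $L=(\ell\otimes id)(G)$ and $L^*$. By (4), $L^*L\le Z\otimes(\operatorname{tr}\otimes id)(G^2)\le ma\|G\|$. ∎

### 2.3 The channels $\Psi_N$

For each $N$, let $U_1,\dots,U_m$ be independent Haar unitaries on $\mathbb C^n\otimes\mathbb C^N$. Define a $*$-homomorphism $\pi_N:\mathcal P\to\mathbb M_{nN}$ by $\pi_N(\iota_j(X))=U_j(X\otimes I)U_j^*$.

We use the strong asymptotic freeness theorem of Collins and Male [15, Theorem 1.4], with matrix coefficients as in [16, Proposition 7.3]. It implies that almost surely
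$$\operatorname{tr}\pi_N(x)\to\tau(x),\qquad\|(\pi_N\otimes id)(y)\|\to\|y\|\tag{5}$$
for all $x\in\mathcal P$, all fixed $r$ and all $y\in\mathcal P\otimes\mathbb M_r$. We fix a sequence with this property. With $S_N=\pi_N\circ S$, define
$$\Psi_N(\rho)=\frac1m\sum_{j=1}^mU_j\Big(\rho\otimes\frac IN\Big)U_j^*=\frac{S_N(\rho)}{mN}.$$

Let $\Psi_\infty^*:\mathcal A\to\mathbb M_n$ be the average of the trace preserving conditional expectations onto the $m$ copies, each identified with $\mathbb M_n$. This map is unital and completely positive, and
$$\operatorname{tr}[X\Psi_N^*(A)]=\frac1m\operatorname{tr}[S_N(X)A],\qquad \operatorname{tr}[X\Psi_\infty^*(x)]=\frac1m\tau(S(X)x).\tag{6}$$
It follows that for $x\in\mathcal P$ and $X\in\mathbb M_n$,
$$\Psi_N^*(\pi_N(x))\to\Psi_\infty^*(x),\qquad\Psi_\infty^*(S(X))=X+(m-1)\operatorname{tr}(X)I.\tag{7}$$

If $0\le G\le I$, then $\operatorname{Tr}[G\,J(\Phi-\Phi')]\le\frac12\|\Phi-\Phi'\|_\diamond$ for any channels $\Phi,\Phi'$. Our lower bounds on deficiencies combine this with the following estimate, in which $T$ denotes the full transpose.

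**Lemma 2.** *For positive $G\in\mathbb M_n\otimes B(\mathcal K)$ and $\alpha\in\mathcal C(\mathbb C^{nN},\mathcal K)$,*
$$\operatorname{Tr}[G\,J(\alpha\circ\Psi_N)]\le\frac1m\|(S_N\otimes id)(G^T)\| .$$

*Proof.* The matrix $C=\sum_{i,j}E_{ij}\otimes\alpha(E_{ij})$ is positive and has trace $nN$. It satisfies $\operatorname{Tr}[B\alpha(Y)]=\operatorname{Tr}[C^T(Y\otimes B^T)]$. Writing $G=\sum_aX_a\otimes G_a$, we get
$$\operatorname{Tr}[G\,J(\alpha\circ\Psi_N)]=\frac1n\sum_a\operatorname{Tr}[G_a\,\alpha(\Psi_N(X_a^T))]=\frac1{mnN}\operatorname{Tr}[C^T(S_N\otimes id)(G^T)],$$
and the bound follows. ∎

### 2.4 Almost positive maps and measurements

**Definition 1.** A unital Hermitian linear map $\Lambda:B(\mathcal K)\to\mathcal P$ has *defect at most* $\epsilon$ if there is a completely positive map $\Gamma:B(\mathcal K)\to B(\mathcal F)$ such that $\|\Gamma(I)\|\le\epsilon$ and $\Lambda+\Gamma$ is completely positive.

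The map $\Gamma$ need not take values in $\mathcal A$. The next lemma repairs the image of a POVM under $\Lambda$ by a formula that does not involve $\Gamma$.

**Lemma 3.** *Let $\epsilon>0$. Let $x_1,\dots,x_k$ and $y_1,\dots,y_k$ be bounded self-adjoint operators with*
$$\sum_ix_i=1,\qquad x_i\ge-y_i,\qquad y_i\ge0,\qquad\sum_iy_i\le\epsilon .$$
*Then $-\epsilon\le x_i\le1+\epsilon$, and for $f(t)=t^2/(t+2\epsilon)$ we have*
$$f(x_i)\ge0,\qquad f(x_i)\ge x_i-2\epsilon,\qquad\sum_if(x_i)\le1+2\epsilon .$$

*Proof.* The bounds on $x_i$ follow from $x_i\ge-y_i$ and $x_i=1-\sum_{j\ne i}x_j$. In particular, $f(x_i)\ge0$. The identity
$$f(t)=t-2\epsilon+\frac{4\epsilon^2}{t+2\epsilon}$$
gives $f(x_i)\ge x_i-2\epsilon$. Since $x_i+2\epsilon\ge2\epsilon-y_i\ge\epsilon$ and inversion reverses the order, it also gives
$$f(x_i)-x_i\le4\epsilon^2(2\epsilon-y_i)^{-1}-2\epsilon=2\epsilon\,y_i(2\epsilon-y_i)^{-1}\le2y_i .$$
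Now sum over $i$. ∎

We next pass to finite $N$. The convergence of norms in (5) is not uniform in the size of the coefficients, so it cannot handle arbitrary ancillas. The following argument uses only the convergence of traces.

**Proposition 1.** *Let $\epsilon>0$ and let $\mathcal V\subset\mathcal P$ be a finite dimensional subspace. There is $N_0$ with the following property. For all $N\ge N_0$, all $\mathcal K$, all unital Hermitian maps $\Lambda:B(\mathcal K)\to\mathcal V$ of defect at most $\epsilon$, and all $\Phi\in\mathcal C(\mathbb C^n,\mathcal K)$,*
$$\operatorname{adv}(\Phi,\Psi_N)\le5\epsilon+\|\Phi^*-\Psi_\infty^*\circ\Lambda\|_{cb}.$$

*Proof.* Let $\{M_i\}_{i=1}^k$ be a POVM on $\mathcal K\otimes\mathcal R$. In this proof, "uniformly" means uniformly in $\mathcal K,\Lambda,\mathcal R,k$, the POVM and $i$. Lemma 3 applies to $x_i=(\Lambda\otimes id)(M_i)$ and $y_i=(\Gamma\otimes id)(M_i)$.

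Put $c=1+5\epsilon/2$. Choose a real polynomial $h$ such that
$$\frac1{t+2\epsilon}\le h(t)^2\le\frac c{1+2\epsilon}\cdot\frac1{t+2\epsilon},\qquad t\in[-\epsilon,1+\epsilon].$$
The elements $q_i=(x_ih(x_i))^2$ and $q=\sum_iq_i$ of $\mathcal P\otimes B(\mathcal R)$ satisfy $q_i\ge x_i-2\epsilon$ and $0\le q_i\le q\le c$. Hence
$$c^{-1}q_i\ge q_i-(c-1)\ge x_i-9\epsilon/2.\tag{8}$$

We first bound their coefficients. Enlarging $\mathcal V$, we may assume that it has a $\tau$-orthonormal basis $\{v_s\}$ of self-adjoint elements. Write $x_i=\sum_sv_s\otimes B_{is}$, with $B_{is}$ self-adjoint. Since $x_i^2\le(1+3\epsilon)f(x_i)$,
$$\sum_{i,s}B_{is}^2=(\tau\otimes id)\Big(\sum_ix_i^2\Big)\le(1+3\epsilon)^2 .$$
For $l\ge2$, the sum $\sum_iB_{is_1}\cdots B_{is_l}$ is a product of a row, a diagonal matrix and a column. Its norm is therefore at most $(1+3\epsilon)^l$, as is the norm of each summand.

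The polynomial $t^2h(t)^2$ has no terms of degree below 2. So $q_i$ and $q$ are combinations of a fixed finite set of elements of $\mathcal P$, with uniformly bounded coefficients in $B(\mathcal R)$. The same is then true of $u(q)$, for any fixed polynomial $u$.

Let $q_i^N$ and $q^N$ be the images of $q_i$ and $q$ under $\pi_N\otimes id$. They are positive, because each $q_i$ is the square of a self-adjoint element. Since $\sup_N\|\pi_N(x)\|<\infty$ for $x\in\mathcal P$, their norms are bounded by a uniform constant $C\ge c$, independent of $N$. Write $\Theta_N=\Psi_N^*\otimes id$, also for $N=\infty$. By (7),
$$\Theta_N(q_i^N)\to\Theta_\infty(q_i),\qquad\Theta_N(u(q^N))\to\Theta_\infty(u(q))\tag{9}$$
uniformly in norm. By polynomial approximation on $[0,C]$, the second limit holds for every continuous $u$.

Let $g(t)=\max\{1,t/c\}^{-1/2}$, and put
$$a=g(q^N),\qquad Q_i=c^{-1}aq_i^Na .$$
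Then $Q_i\ge0$ and $\sum_iQ_i\le I$. Since $g(q)=1$, (9) shows that $\|\Theta_N((1-a)^2)\|\to0$ uniformly. We have $q_i^N-aq_i^Na=(1-a)q_i^N+aq_i^N(1-a)$. The Cauchy–Schwarz inequality, applied to states composed with $\Theta_N$, gives
$$\|\Theta_N(q_i^N-aq_i^Na)\|\le2C\,\|\Theta_N((1-a)^2)\|^{1/2}.$$
Together with (8) and (9), this yields a uniform $N_0$ such that for $N\ge N_0$,
$$\Theta_N(Q_i)\ge\Theta_\infty(x_i)-5\epsilon\ge(\Phi^*\otimes id)(M_i)-5\epsilon-\|\Phi^*-\Psi_\infty^*\circ\Lambda\|_{cb}.$$

Complete $\{Q_i\}$ to a POVM by enlarging $Q_1$. Given an ensemble $\{\lambda_i,\sigma_i\}$, take $\{M_i\}$ optimal for $\Phi$, evaluate the last inequality on $\lambda_i\sigma_i$ and sum over $i$. As $\sum_i\lambda_i=1$, the statement follows. ∎

## 3 The main result

We first show that $\Psi_N$ nearly dominates, in guessing games, a noisy channel whose adjoint strongly contracts traceless operators. If most of the Choi state of that channel lies on a small subspace, $\Psi_N$ nevertheless fails to simulate it.

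**Proposition 2.** *Let $n,m\ge2$ and $\mu>0$. Let $\Phi_0\in\mathcal C(\mathbb C^n,\mathbb C^d)$ satisfy $\Phi_0(I/n)=I/d$ and*

- *(a) $\|\Phi_0^*(A)\|_2\le\mu\|A\|_2$ for all traceless $A$;*
- *(b) the support projection $G$ of $J(\Phi_0)$ satisfies $(\operatorname{tr}\otimes id)(G)\le I/m$.*

*Put $\Phi(\rho)=(1-\frac1m)\Phi_0(\rho)+\frac1m\operatorname{Tr}[\rho]\,I/d$. Then for all sufficiently large $N$,*

- *(i) $\operatorname{adv}(\Phi,\Psi_N)\le5m^2\mu^2$;*
- *(ii) $\operatorname{Tr}[G\,J(\Phi-\alpha\circ\Psi_N)]\ge1-5/m$ for all channels $\alpha$, and hence $\delta(\Phi,\Psi_N)\ge2-10/m$.*

*Proof.* Note that $\operatorname{tr}\Phi^*(A)=\operatorname{tr}A$. Define a unital Hermitian map $\Lambda:\mathbb M_d\to\mathcal P$ by
$$\Lambda(A)=S(\Phi^*(A))-(m-1)\operatorname{tr}(A)1 .$$
By (7), $\Psi_\infty^*\circ\Lambda=\Phi^*$. Thus (i) follows from Proposition 1, once we show that $\Lambda$ has defect at most $m^2\mu^2$.

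With $L=\ell\circ\Phi^*$, equation (3) gives
$$\Lambda(A)=\Big(1-\frac1m\Big)\big[\operatorname{tr}(A)e_0+D(\Phi_0^*(A))\big]+\frac1m\operatorname{tr}(A)1+L(A)+L(A^*)^*.\tag{10}$$
The map in square brackets is completely positive.

Regard $\mathbb M_d$ as a Hilbert space with the norm $\|\cdot\|_2$. Let $\hat A$ denote left multiplication by $A$ on the first factor of $\mathbb M_d\otimes\mathcal F$. Define $V,W:\mathbb M_d\otimes\mathcal F\to\mathcal F$ by
$$V(A\otimes\xi)=\operatorname{tr}(A)\xi,\qquad W(A\otimes\xi)=L(A)\xi .$$
Then $V^*\xi=I\otimes\xi$, so that $V\hat AV^*=\operatorname{tr}(A)1$ and $W\hat AV^*=L(A)$.

By (4), $W^*W=K^*K\otimes Z$, where $K$ is the operator
$$A\mapsto\Phi^*(A)^\circ=\Big(1-\frac1m\Big)\Phi_0^*(A^\circ).$$
By (a), $\|W\|^2\le m\mu^2$. Hence the completely positive map $\Gamma(A)=mW\hat AW^*$ satisfies $\|\Gamma(I)\|\le m^2\mu^2$. Adding $\Gamma(A)$ to the last three terms of (10) gives
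$$(m^{-1/2}V+m^{1/2}W)\,\hat A\,(m^{-1/2}V+m^{1/2}W)^*.$$
So $\Lambda+\Gamma$ is completely positive, and (i) is proved.

For (ii), we have
$$\operatorname{Tr}[G\,J(\Phi)]=1-\frac1m+\frac1m\operatorname{tr}G>1-\frac1m .$$
On the other hand, Lemmas 1 and 2, together with (5) and (b), give
$$\limsup_N\max_\alpha\operatorname{Tr}[G\,J(\alpha\circ\Psi_N)]\le\frac1m\|(S\otimes id)(G^T)\|\le\frac4m .\qquad∎$$

It remains to find a channel satisfying (b) with $\mu$ of order $1/d$.

**Theorem 1.** *Let $m\ge2$ and $d\ge2m$ be integers. There are channels $\Phi\in\mathcal C(\mathbb C^d,\mathbb C^d)$ and $\Psi\in\mathcal C(\mathbb C^d,\mathcal K')$, for some finite dimensional $\mathcal K'$, such that*
$$\delta(\Phi,\Psi)\ge2-\frac{10}m,\qquad\operatorname{adv}(\Phi,\Psi)\le\frac{80m^4}{d^2}.$$
*In particular, the factor $d^2$ in (2) is optimal up to an absolute constant.*

*Proof.* Choose a prime $p$ with $d/2<p\le d$. Put $r=\lfloor p/m\rfloor$, so that $r\ge d/(4m)$. There are $p+1$ mutually unbiased bases in $\mathbb C^p$ [17]. Take $r$ of them, with rank one projections $P_{b,x}$, so that $\operatorname{Tr}[P_{b,x}P_{b',x'}]=1/p$ for $b\ne b'$. Let
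$$\Phi_0=\frac1r\sum_{b=1}^r\Delta_b,\qquad\Delta_b(\rho)=\sum_xP_{b,x}\,\rho\,P_{b,x}.$$
This channel is unital and self-adjoint. On traceless matrices, the $\Delta_b$ are orthogonal projections with mutually orthogonal ranges. So (a) holds with $\mu=1/r$.

Further, $J(\Delta_b)=G_b/p$, where $G_b=\sum_xP_{b,x}^T\otimes P_{b,x}$ is a projection dominating $\omega$. For $b\ne b'$ we have $\operatorname{Tr}[G_bG_{b'}]=1$, so the projections $G_b-\omega$ are mutually orthogonal. The support of $J(\Phi_0)$ is therefore
$$G=\omega+\sum_b(G_b-\omega)\le\sum_bG_b .$$
Thus $(\operatorname{tr}\otimes id)(G)\le(r/p)I\le I/m$, which is (b).

Proposition 2 now gives a pair $(\Phi,\Psi)$ with input space $\mathbb C^p$, deficiency at least $2-10/m$ and advantage at most $5m^2/r^2\le80m^4/d^2$. Take channels $\chi:\mathbb M_p\to\mathbb M_d$ and $\chi':\mathbb M_d\to\mathbb M_p$ with $\chi'\circ\chi=id$. Passing to $(\chi\circ\Phi\circ\chi',\Psi\circ\chi')$ changes neither quantity. For the last assertion, take $m=10$. ∎

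We can now determine the cost of discarding ensembles that are hard to guess. For $0<s\le1/2$, let $\delta_s(\Phi,\Psi)$ be the least $\epsilon\ge0$ such that (1) holds for all ancillas and all ensembles with $P_{succ}(\mathcal E)\ge s$. Let $C(d,s)$ be the least constant such that $\delta\le C(d,s)\,\delta_s$ for all pairs in which $\Phi$ has output dimension $d$.

**Corollary 1.**

- *(i) There is an absolute constant $c>0$ such that for all $d\ge2$ and $0<s\le1/2$,*
$$c\,(1+sd^2)\le C(d,s)\le1+2sd^2 .$$
- *(ii) Let $k_d=o(d^2)$. There are pairs $(\Phi_d,\Psi_d)$, with $\Phi_d\in\mathcal C(\mathbb C^d,\mathbb C^d)$, and numbers $\epsilon_d\to0$ such that $\delta(\Phi_d,\Psi_d)\to2$, while (1) holds with $\epsilon=\epsilon_d$ for all ancillas and all ensembles of at most $k_d$ states.*

*Proof.* Clearly $\delta_s\le\delta$ and $\delta_s\le2\operatorname{adv}/s$. The first inequality gives $C(d,s)\ge1$. The second, with Theorem 1 for $m=10$, gives $C(d,s)\ge sd^2/(160\cdot10^4)$ for $d\ge20$. These prove the lower bound in (i).

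For the upper bound, let $\mathcal E$ have $d^2$ states. Enlarge the ancilla by one dimension and add a state supported on $\mathcal H$ tensored with this new dimension. Give it prior probability $s$ and rescale the other priors. The new ensemble $\mathcal E'$ satisfies
$$P(\Xi,\mathcal E')=(1-s)P(\Xi,\mathcal E)+s$$
for every channel $\Xi$, including the identity. Applying the definition of $\delta_s$ to $\mathcal E'$, we get
$$P(\Phi,\mathcal E)-P(\Psi,\mathcal E)\le\frac{\delta_s}2\big(P_{succ}(\mathcal E)+2s\big)\le\frac{\delta_s}2(1+2sd^2)P_{succ}(\mathcal E).$$
The criterion (1) finishes the proof of (i).

Since $P_{succ}(\mathcal E)\ge1/k_d$ for the ensembles in (ii), the pair from Theorem 1 satisfies (1) with $\epsilon_d=160m^4k_d/d^2$. Let $m$ tend to infinity sufficiently slowly with $d$. ∎

*Remark 1.* Replacing one factor at a time, and treating the others as part of the ancilla, gives $\operatorname{adv}(\Phi^{\otimes t},\Psi^{\otimes t})\le t\operatorname{adv}(\Phi,\Psi)$. For fixed $m$, the channel $\Phi$ of Theorem 1 thus needs $\Omega(d^2)$ parallel uses to gain a constant advantage over equally many uses of $\Psi$.

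## 4 The lower bound for quantum experiments

The criterion for experiments in [7, Theorem 4] has the same normalization as (1). Here too, removing it costs a factor of order $d^2$.

**Theorem 2.** *Let $d\ge m\ge2$ be integers. There are finite families of states $\{\sigma_\theta\}_{\theta=1}^n$ on $\mathbb C^d$ and $\{\rho_\theta\}_{\theta=1}^n$ on some finite dimensional $\mathcal K'$ with the following properties.*

- *(i) For every $\mathcal R$ and every ensemble $\{\lambda_i,\sum_\theta E_{\theta\theta}\otimes\xi_i^\theta\}$ on $\mathbb C^n\otimes\mathcal R$,*
$$P_{succ}\Big(\Big\{\lambda_i,\sum_\theta\sigma_\theta\otimes\xi_i^\theta\Big\}\Big)\le P_{succ}\Big(\Big\{\lambda_i,\sum_\theta\rho_\theta\otimes\xi_i^\theta\Big\}\Big)+\frac{10m^3}{d^2}.$$
- *(ii) For every channel $\alpha$, $\max_\theta\|\sigma_\theta-\alpha(\rho_\theta)\|_1\ge2-10/m$.*

*Proof.* Let $r=\lfloor d/m\rfloor$, so that $d/r<2m$. Let $P$ be a Haar random projection of rank $r$ on $\mathbb C^d$. Unitary conjugation is irreducible on traceless matrices, so by Schur's lemma
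$$\mathbb E\,\big|\operatorname{Tr}[AP]/r\big|^2=\frac{d/r-1}{d^2-1}\|A\|_2^2$$
for traceless $A$. The coefficient is strictly less than $2m/d^2$.

Take a large independent sample of such projections, and replace each by its $d^2$ Heisenberg–Weyl conjugates. By the law of large numbers, applied to the matrix of the quadratic form above, we obtain projections $P_1,\dots,P_n$ with
$$\frac1n\sum_\theta P_\theta=\frac rdI,\qquad\frac1n\sum_\theta\big|\operatorname{Tr}[AP_\theta]/r\big|^2\le\frac{2m}{d^2}\|A\|_2^2$$
for all traceless $A$.

The channel $\Phi_0(X)=\sum_\theta X_{\theta\theta}P_\theta/r$ satisfies the assumptions of Proposition 2, with $\mu^2=2m/d^2$ and $G=\sum_\theta E_{\theta\theta}\otimes P_\theta$. Put $\sigma_\theta=\Phi(E_{\theta\theta})$ and $\rho_\theta=\Psi_N(E_{\theta\theta})$, with $N$ large. Part (i) of that proposition gives (i). Its part (ii) reads
$$\frac1n\sum_\theta\operatorname{Tr}[P_\theta(\sigma_\theta-\alpha(\rho_\theta))]\ge1-\frac5m,$$
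which gives (ii). ∎

## 5 Channels with a fixed input space

One may ask whether the output dimension in (2) can be traded for the input dimension, possibly with a nonlinear dependence on the advantage. This is so for classical channels with $n$ input letters. Indeed, rounding payoffs in $[0,1]$ down to multiples of $1/L$ leaves at most $(L+1)^n$ distinct decisions. Le Cam's criterion then gives $\delta/2\le1/L+(L+1)^n\operatorname{adv}$ for every integer $L\ge1$.

For quantum channels we obtain a counterexample by comparing $\Psi_N$ with $\Psi_{N'}$. The next lemma uses Haagerup's idea of truncating exponential multipliers [18], in the Hankel matrix form of [19].

**Lemma 4.** *For fixed $n$ and $m$, $\operatorname{adv}(\Psi_N,\Psi_{N'})\to0$ as $\min\{N,N'\}\to\infty$.*

*Proof.* Fix $\epsilon>0$. We will find one finite dimensional subspace $\mathcal V\subset\mathcal P$ and, for all large $N$, unital Hermitian maps $\Lambda_N:\mathbb M_{nN}\to\mathcal V$ of defect at most $\epsilon$, such that
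$$\|\Psi_N^*-\Psi_\infty^*\circ\Lambda_N\|_{cb}\le\epsilon .$$
Proposition 1 then gives $\operatorname{adv}(\Psi_N,\Psi_{N'})\le6\epsilon$ for all large $N$ and $N'$.

Let $W_z$, $z\in\mathbb Z_n^2$, be the Heisenberg–Weyl operators, with $W_0=I$. Let $\mathbb G$ be the free product of $m$ copies $\mathbb G_j$ of $\mathbb Z_n^2$. For an element in reduced form $g=z_1\cdots z_l$, with $z_a\in\mathbb G_{j_a}$, put
$$|g|=l,\qquad w_g=\iota_{j_1}(W_{z_1})\cdots\iota_{j_l}(W_{z_l}).$$
The unitaries $w_g$ form an orthonormal basis of $\mathcal F$, and $w_gw_{g'}$ equals $w_{gg'}$ up to a phase.

Join each $s\in\mathbb G$ to its $m$ cosets $\mathbb G_js$. This gives an infinite tree of bounded degree, in which $s,t\in\mathbb G$ have distance $2|st^{-1}|$. Fix an end of the tree and let $\nu$ move each vertex one step towards it. For a finitely supported real symmetric matrix $h=(h_{ab})_{a,b\ge0}$, define
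$$k_h(s,t)=\sum_{a,b:\ \nu^as=\nu^bt}h_{ab},\qquad s,t\in\mathbb G .$$
Then $k_h(s,s)=\operatorname{Tr}h$, and $k_h(s,t)=0$ when $|st^{-1}|$ is large. If $h=vv^T$, then $k_h$ is the Gram kernel of the vectors $\sum_av_a\delta_{\nu^as}$. So $k_h$ is positive semidefinite whenever $h$ is.

For $0<r<1$ and an integer $L\ge1$, take $h_{ab}=(1-r)r^{(a+b)/2}$ if $a+b<2L$, and $h_{ab}=0$ otherwise. The pairs with $\nu^as=\nu^bt$ are $(a_0+l,b_0+l)$ for $l\ge0$, where $a_0+b_0=2|st^{-1}|$. Hence
$$k_h(s,t)=\varphi(|st^{-1}|),\qquad\varphi(u)=\max\{r^u-r^L,0\}.$$
As $L\to\infty$, $h$ converges to a positive matrix of rank one in the entrywise $\ell_1$ norm, and so in trace norm. Let $h=h_+-h_-$ be the decomposition into positive and negative parts. We can choose $r$, and then $L$, so that
$$2(1-\varphi(1))\le\epsilon,\qquad\operatorname{Tr}h_-<\epsilon .$$

Define $\Lambda_N^\pm:\mathbb M_{nN}\to B(\mathcal F)$ by
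$$\langle w_s,\Lambda_N^\pm(A)w_t\rangle=k_{h_\pm}(s,t)\operatorname{tr}[\pi_N(w_s)^*A\,\pi_N(w_t)].$$
These matrices have bounded entries, with boundedly many nonzero ones in each row and column, so they define bounded operators. By the Schur product theorem, both maps are completely positive. If $g=st^{-1}$ and $w_gw_t=\zeta w_s$, then $w_tw_s^*=\zeta w_g^*$. Comparing matrix entries therefore gives
$$\Lambda_N^0(A):=\Lambda_N^+(A)-\Lambda_N^-(A)=\sum_{|g|<L}\varphi(|g|)\operatorname{tr}[\pi_N(w_g)^*A]\,w_g .$$
This lies in $\mathcal V=\operatorname{span}\{w_g:|g|<L\}$.

Only finitely many traces $\operatorname{tr}\pi_N(w_g)$ enter $\Lambda_N^\pm(I)$. By (5), $\Lambda_N^\pm(I)\to(\operatorname{Tr}h_\pm)1$ in norm. So $y_N=1-\Lambda_N^0(I)$ tends to $r^L1$ and is eventually positive. For large $N$, the unital Hermitian map
$$\Lambda_N(A)=\Lambda_N^0(A)+\operatorname{tr}(A)y_N$$
thus has defect at most $\epsilon$, with $\Gamma=\Lambda_N^-$.

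Finally, taking $X=W_z^*$ in (6), we find
$$\Psi_\infty^*(\Lambda_N^0(A))=\varphi(1)\Psi_N^*(A)+(\varphi(0)-\varphi(1))\operatorname{tr}(A)I .$$
Hence $\Psi_\infty^*\circ\Lambda_N-\varphi(1)\Psi_N^*$ is completely positive and maps $I$ to $(1-\varphi(1))I$. It follows that $\|\Psi_N^*-\Psi_\infty^*\circ\Lambda_N\|_{cb}\le2(1-\varphi(1))\le\epsilon$. ∎

**Theorem 3.** *Let $n\ge13$ and $\epsilon>0$. There are channels $\Phi,\Psi$ with input space $\mathbb C^n$ and finite dimensional output spaces such that*
$$|P(\Phi,\mathcal E)-P(\Psi,\mathcal E)|\le\epsilon$$
*for all ancillas and all ensembles, while both $\delta(\Phi,\Psi)$ and $\delta(\Psi,\Phi)$ are at least $2-24/n$.*

*Proof.* Take $m=n$, and put
$$\Sigma_N=(id\otimes S_N)(\omega)=nN\,J(\Psi_N),\qquad G_N=\min\{2\Sigma_N,1\},$$
where $G_N$ is defined by functional calculus. Then $0\le G_N\le I$, $G_N\le2\Sigma_N$ and $I-G_N\le(I-\Sigma_N)^2$. Thus
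$$1-\operatorname{Tr}[G_NJ(\Psi_N)]\le n\operatorname{tr}[\Sigma_N(I-\Sigma_N)^2].\tag{11}$$

To compute the limit of the right side, let $g_j=(id\otimes\iota_j)(\omega)$. These are projections with $(id\otimes\tau)(g_j)=n^{-2}I$, and
$$\Big(1-\sum_lg_l\Big)g_j=-\sum_{l\ne j}g_lg_j .$$
The trace $\tau$ factorizes on products of elements from pairwise distinct copies. By (5), the limit is
$$n\sum_j\sum_{l,l'\ne j}(\operatorname{tr}\otimes\tau)(g_jg_lg_{l'})=\frac{n-1}{n^2}+\frac{(n-1)(n-2)}{n^4}<\frac1n .$$
Also, Lemma 1 applied to $\omega$, together with (5), gives $\lim_N\|\Sigma_N\|^{1/2}\le1+n^{-1/2}<4/3$. By (11) and Lemma 4, there is $N_0$ such that for all $N,N'\ge N_0$,
$$\operatorname{Tr}[G_NJ(\Psi_N)]\ge1-\frac1n,\qquad\|\Sigma_N\|^{1/2}\le\frac43,\qquad\operatorname{adv}(\Psi_N,\Psi_{N'})\le\epsilon .$$

Consider the operator
$$T_{N',N}=(S_{N'}\otimes id)(\Sigma_N^T)=\frac1n\sum_{a,b}S_{N'}(E_{ba})\otimes S_N(E_{ab})^T .$$
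Transposing and exchanging the factors turns it into $T_{N,N'}$, so the two have equal norms.

Fix $N\ge N_0$. Since $(\operatorname{tr}\otimes id)(\Sigma_N)=I/n$, Lemma 1 and (5) give
$$\lim_{N'}\|T_{N',N}\|\le\Big(\frac43+1\Big)^2<\frac{11}2 .$$
Choose $N'\ge N_0$ with $\|T_{N',N}\|\le11/2$. By Lemma 2, every channel $\alpha$ satisfies
$$\operatorname{Tr}[G_NJ(\alpha\circ\Psi_{N'})]\le2\operatorname{Tr}[\Sigma_NJ(\alpha\circ\Psi_{N'})]\le\frac{11}n .$$
Hence $\delta(\Psi_N,\Psi_{N'})\ge2-24/n$. As $\|T_{N,N'}\|=\|T_{N',N}\|$, the same estimate holds with $N$ and $N'$ exchanged. ∎

The order $1/n$ cannot be improved, even if the advantage is only required to be small in one direction.

**Proposition 3.** *Any channels $\Phi,\Psi$ with input space $\mathbb C^n$ satisfy*
$$\delta(\Phi,\Psi)\le2\sqrt{1-1/n+n\operatorname{adv}(\Phi,\Psi)} .$$

*Proof.* For a state $\rho$ on $\mathbb C^n$, consider the pure state $\psi=n(\rho^{1/2}\otimes I)\omega(\rho^{1/2}\otimes I)$. The quantity
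$$\|(id\otimes(\Phi-\alpha\circ\Psi))(\psi)\|_1=\max_{-\rho\otimes I\le Y\le\rho\otimes I}n\operatorname{Tr}[Y\,J(\Phi-\alpha\circ\Psi)]$$
is continuous, concave in $\rho$ and convex in $\alpha$. Its maximum over $\rho$ is the diamond norm. By the minimax theorem, it suffices to find a suitable $\alpha$ for each invertible $\rho$.

For a channel $\Xi$, let
$$\kappa(\Xi)=\max_\chi\operatorname{Tr}[\psi\,(id\otimes\chi\circ\Xi)(\psi)],$$
where $\chi$ ranges over channels back to $\mathbb C^n$. Put $\tilde\psi=(\rho^{1/2}\otimes I)\psi(\rho^{1/2}\otimes I)$. Then $\kappa(\Xi)$ is also the maximum of $n\operatorname{Tr}[\omega\,(id\otimes\chi\circ\Xi)(\tilde\psi)]$. This is the dual diamond norm of the map with Choi matrix $(id\otimes\Xi)(\tilde\psi)$. The descriptions of that norm in [7, Section 2.2 and Proposition 2] give
$$\kappa(\Xi)=\min\{\operatorname{Tr}Y:(id\otimes\Xi)(\tilde\psi)\le I\otimes Y\}=n\operatorname{Tr}[\rho^2]\,P(\Xi,\mathcal E).\tag{12}$$
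Here $\mathcal E$ consists of the $n^2$ equiprobable Heisenberg–Weyl conjugates of $\tilde\psi/\operatorname{Tr}[\rho^2]$ on the first factor, which serves as the ancilla. In particular, $\kappa(\Psi)\ge\kappa(\Phi)-n\operatorname{adv}(\Phi,\Psi)$.

We use two standard inequalities for the squared fidelity $F$ and the relative entropy $H$ of two states:
$$\|\varrho-\varrho'\|_1\le2\sqrt{1-F(\varrho,\varrho')},\qquad F(\varrho,\varrho')\ge e^{-H(\varrho\|\varrho')}.$$

If $\kappa(\Phi)\ge1/n$, take $\chi$ optimal for $\Psi$ and put $\alpha=\Phi\circ\chi$. The error on $\psi$ is at most $2\sqrt{1-\kappa(\Psi)}$, as required.

If $\kappa(\Phi)<1/n$, then (12) gives an invertible state $\sigma$ with
$$\varrho:=(id\otimes\Phi)(\psi)\le\frac1n\,\rho^{-1}\otimes\sigma .$$
The first marginal of $\varrho$ is $\rho$. By operator monotonicity of the logarithm,
$$H(\varrho\,\|\,\rho\otimes\sigma)\le-\log n-2\operatorname{Tr}[\rho\log\rho]\le\log n .$$
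The channel $\alpha$ with constant output $\sigma$ therefore has error at most $2\sqrt{1-1/n}$ on $\psi$. ∎

Theorem 3 and Proposition 3 together give the following.

**Corollary 2.** *For $n\ge13$, let $\delta_n^{\max}(\epsilon)$ be the supremum of $\delta(\Phi,\Psi)$ over all pairs with input space $\mathbb C^n$, arbitrary finite dimensional outputs and $\operatorname{adv}(\Phi,\Psi)\le\epsilon$. Then $\delta_n^{\max}(0)=0$ by (2), but*
$$2-\frac{24}n\le\lim_{\epsilon\downarrow0}\delta_n^{\max}(\epsilon)\le2-\frac1n .$$

## 6 Concluding remarks

Measured in the output dimension of the simulated channel, the normalization and the ensemble size in the criterion of [7] are both of the optimal order, even with unrestricted ancillas. Our lower bound on the ensemble size concerns approximate comparison. It makes no assertion about the number of states needed when (1) holds with $\epsilon=0$.

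The dimension $nN$ comes from a limiting argument and we have not estimated it. We do not know whether Theorem 1 holds with $\dim\mathcal K'$ polynomial in $d$, or whether the states $\rho_\theta$ in Theorem 2 can be chosen to commute. The powers of $m$ in these theorems were not optimized. Theorem 3 also leaves open the input dimensions below 13, in particular the case of a qubit.
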